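# DRIMI: Independent Drift Identifies Causal Graphs without Restrictions on the Missingness Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from incomplete data usually restricts which variables may cause missingness, and in particular forbids a variable to mask itself. Nonstationarity is usually treated as a further obstacle. We show that it can replace these restrictions. Let the causal mechanisms and the missingness mechanism drift over time, with arbitrary shared smooth trends and with latent diffusions whose innovations are independent. If each causal mechanism varies sufficiently, and the missingness does not itself imitate a drifting probability law, then the complete-data distribution and the fully oriented causal graph are identifiable. The missingness graph is unrestricted, so self-masking and colluders are allowed. The result uses one trajectory, on an arbitrarily short time interval. It covers categorical and continuous variables, unknown analytic links and latent drivers of any finite dimension. For categorical data we give an estimator, DRIMI (**DR**ift-based **I**dentification under **MI**ssingness), that recovers the graph and estimates the distribution at a polynomial rate from one record per time step.

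## 1 Introduction

Learning causal structure requires access to the joint distribution of the variables, and missing values can deny that access. Every missing not at random (MNAR) model has a missing at random counterpart with the same fit (Molenberghs et al., 2008), so some assumption is unavoidable. The standard choice is to restrict the missingness graph (Mohan et al., 2013). Its limits are known exactly: the full law is identified if and only if there is no self-masking edge $X_i\to R_i$ and no colluder $X_j\to R_i\leftarrow R_j$ (Nabi et al., 2020). Yet sensors saturate, and patients skip visits because of the symptom being recorded.

CANMI (Anonymous, n.d.) extends this approach to data whose distribution and missingness both change over time. It adjusts for time as a confounder and is guaranteed to return the causal skeleton. It still excludes self-masking and edges between missingness indicators. Its authors single out self-masking combined with other causes as a difficult case, and they ask whether nonstationarity can produce wrong orientations. This leads to our question: *can the drift itself identify the causal model when nothing is known about the missingness graph?*

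One binary variable shows why it might. We observe the rates $q_t(x)=p_t(x)\pi_t(x)$, where $p_t$ is the true law and $\pi_t(x)$ is the probability that the value $x$ is recorded. Suppose $p_t$ diffuses while $\pi_t$ changes smoothly. Since $p_t(0)+p_t(1)=1$, the volatility $\sigma_x$ of $\log q_t(x)$ is proportional to $1/p_t(x)$. Therefore

$$p_t(1)=\frac{\sigma_0}{\sigma_0+\sigma_1},$$

however strong the self-masking is. Changes in a causal mechanism conserve probability, whereas changes in missingness need not.

The general problem is much harder. The missingness may fluctuate as roughly as the data, all mechanisms move at once, and the latent drivers may outnumber the observed rates. We prove that the fluctuations can nevertheless be separated, and that conservation of probability then assigns each one to its source.

Table 1: Scope of the guarantees.

| | MVPC | CD-NOD | CANMI | DRIMI |
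|---|---|---|---|---|
| Nonstationary data | ✗ | ✓ | ✓ | ✓ |
| MNAR | ✓ | ✗ | ✓ | ✓ |
| Nonstationary missingness | ✗ | ✗ | ✓ | ✓ |
| Self-masking with other causes | ✗ | ✗ | ✗ | ✓ |
| Colluders | ✗ | ✗ | ✗ | ✓ |
| All edges oriented under MNAR | ✗ | ✗ | ✗ | ✓ |
| Needs no random drift | ✓ | ✓ | ✓ | ✗ |

**Contributions.**

- We recover the complete-data distribution at a given time, for every missingness graph (Theorem 1).
- We identify every causal mechanism and every edge direction (Theorem 2). The result holds for all models satisfying our assumptions, with no further exceptional set of parameters.
- For categorical data, we obtain exact graph recovery and a polynomial error rate from the records themselves (Theorem 3).

Appendix B discusses earlier work and the ideas we take from it.

**Outline.** Section 2 sets up the model. Section 3 states the results and the algorithm, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix D.

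## 2 Preliminaries

**Notation.** Let $\boldsymbol V=(X_1,\dots,X_d)$ take values in $\mathcal X=\prod_i\mathcal X_i$. Each $\mathcal X_i$ is $\mathbb R$ or a finite set with at least two points, and integrals use Lebesgue or counting measure accordingly. All manifolds are connected, finite-dimensional, real-analytic and Riemannian; a single point is allowed. A *family* on a manifold $M$ is a function $F(x;u)>0$ that is continuous in $x\in\mathcal X$ and analytic in $u\in M$. For orthogonal projections, $P\le P'$ means that the range of $P$ lies in that of $P'$.

### 2.1 Causal Bayesian network

Let $\mathcal G$ be a DAG on $\{1,\dots,d\}$. Mechanism $i$ has a latent driver $U_i(t)$ in a manifold $M_i$. At time $t\in[0,1]$ the complete data have density

$$p_t(x)=\prod_{i=1}^d\theta_i(x;t,U_i(t)),$$

where $\theta_i$ is a conditional density of $x_i$ given $x_{\mathrm{Pa}(i)}$. The graph has no idle edges: for each $t$ and $j\in\mathrm{Pa}(i)$, the function $\theta_i(x;t,u)$ depends on $x_j$ for some $u$.

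### 2.2 Missingness mechanism

As in CANMI, $R_i=1$ means that $X_i$ is missing. The missingness has a latent driver $U_0(t)\in M_0$, and we write

$$\pi_t(x)=\Pr(\boldsymbol R=\mathbf 0\mid \boldsymbol V=x)=\pi(x;t,U_0(t)),\qquad q_t(x)=\pi_t(x)\,p_t(x).$$

The function $\pi$ may depend on all coordinates of $x$. The probabilities of the other patterns are arbitrary. Thus $q_t$ is the unnormalized density of the complete cases.

For each $t$, the links $\theta_i$ and $\pi$ are families. For each $x$, they are $C^\infty$ in $(t,u)$. Their direct dependence on $t$ absorbs any confounders that are smooth functions of time, which is the kind CANMI allows. The links, the manifolds and their dimensions are unknown.

### 2.3 Reductions and factors

Call $x\in\mathcal X$ a *letter* if its real coordinates are rational. *Words* are defined recursively: letters are words of depth $0$, and if $v,w$ are words then $[v,w]$ is a word whose depth is one more than the larger of theirs. The set $\mathcal W$ of words is countable. The *word map* $\Phi:M\to\mathbb R^{\mathcal W}$ of a family $F$ is

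$$\Phi_x=\log F(x;\cdot),\qquad \Phi_{[v,w]}=\langle\nabla\Phi_v,\nabla\Phi_w\rangle .$$

A point is *regular* if $d\Phi$ has its maximal rank there. Almost every point is regular.

A *reduction* of $F$ at $u$ discards the directions of $M$ that no word detects. It consists of a manifold $Q$, an analytic Riemannian submersion $\sigma$ from a neighbourhood of $u$ onto $Q$, and a family $\bar F$ on $Q$. We require that $F(x;\cdot)=\bar F(x;\sigma(\cdot))$ and that the word map of $\bar F$ be an immersion. Reductions exist at regular points and are locally unique (Lemma 1).

We use normal coordinates $s\in\mathbb R^r$ on $Q$, centred at $\sigma(u)$. We write $g_s$ for the metric and $F(x;s)$ for $\bar F$.

**Definition 1.** An orthogonal projection $P$ of $\mathbb R^r$ is a *factor* if, with $P^\perp=I-P$,

$$g_s(Z,Z)=g_{Ps}(PZ,PZ)+g_{P^\perp s}(P^\perp Z,P^\perp Z),\tag{1}$$

$$\log F(x;s)+\log F(x;0)=\log F(x;Ps)+\log F(x;P^\perp s)\tag{2}$$

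for all $x$, all $Z\in\mathbb R^r$ and all $s$ in a neighbourhood of $0$. A factor is *conservative* if some continuous $\omega>0$ satisfies

$$\int\omega(x)F(x;Ps)\,dx=1\quad\text{for all }s\text{ near }0.\tag{3}$$

A factor is thus a multiplicative component of $F$ with its own noise. It is conservative if one fixed reweighting turns it into a moving probability density.

### 2.4 Assumptions

Fix a time $t\in(0,1)$. Assumptions 2–4 are needed only at this time.

**Assumption 1** (Independent innovations). *The process $U=(U_0,\dots,U_d)$ is a non-exploding Brownian motion with drift on the Riemannian product $M_0\times\dots\times M_d$. The drift is any continuous adapted process.*

**Assumption 2** (Finite or bounded mechanisms). *For each $i\ge1$, either $\mathcal X_i$ is finite, or $M_i$ is complete and $\log\theta_i(x;t,\cdot)$ is bounded for each $x$.*

**Assumption 3** (Sufficient variation). *Fix $i\ge1$, any parent values, and any nonempty open $O\subseteq M_i$. If a measurable $h\ge0$ satisfies $\int h(x_i)\theta_i(x;t,u)\,dx_i=1$ for almost every $u\in O$, then $h=1$ almost everywhere.*

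**Assumption 4** (No imitation). *At no regular point does the reduction of $\pi(\cdot;t,\cdot)$ have a nonzero conservative factor.*

For a binary variable, Assumption 3 says only that each conditional probability depends on the driver. Appendix C explains the assumptions further.

## 3 Proposed Method: DRIMI

### 3.1 Problem Definition

Given the path of $U$, one record is drawn independently at each time $n/N$, for $n=1,\dots,N$. For each Borel set $B$, the map $\tau\mapsto\int_Bq_\tau$ is continuous by Scheffé's lemma. Local frequencies of complete cases therefore converge to it as $N\to\infty$, and the population-level observation is the path $(q_\tau)$. The problem is:

*From one realization of $(q_\tau)$ on an arbitrarily small interval around $t$, determine $p_t$ and $\mathcal G$.*

The next statement shows what can go wrong.

**Proposition 1.** *Let $\mathcal X$ be finite, and let each record be either complete or empty. In each case below, the two specifications of (data law, missingness) give the same observed distribution.*

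*(a) $(p,p')$ and $(p',p)$, for any two drifting networks $p,p'$ with any two graphs.*

*(b) $(p,\pi)$ and $(hp,\pi/h)$, whenever $h(x_i,x_{\mathrm{Pa}(i)})\ge\pi$ and $\sum_{x_i}h\,\theta_i\equiv1$.*

*(c) $(p,\pi)$ and $(q/c,c)$, where $c_t=\sum_xq_t(x)$.*

Taking $p,p'$ smooth in time in (a) shows that, once self-masking is allowed, nonstationary missingness can add, delete or reverse any edge. Giving $p$ and $p'$ separate drivers shows that Assumption 4 cannot be dropped. Case (b) shows the same for Assumption 3. Case (c) shows that the data and the missingness cannot be allowed to share all their noise.

### 3.2 Theoretical Analysis

We first give a simple sufficient condition for Assumption 4. Call a family *ordered* if, for any $u,u'$, either $F(\cdot;u)\le F(\cdot;u')$ everywhere or the reverse holds everywhere. For example, a weaker battery makes every value less likely to be recorded.

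**Proposition 2.** *Assumption 4 holds if $\pi(\cdot;t,\cdot)$ is ordered, and in particular if $M_0$ is a point. It also holds if $M_0=\prod_lM_{0l}$ and $\pi=\prod_l\pi_l$, where each $\pi_l$ is an ordered family on a complete manifold $M_{0l}$, with bounded logarithm for each $x$.*

So every positive missingness mechanism that changes smoothly in time is covered, and so are mechanisms with one noisy severity level per indicator.

Next we show that the observed path reveals how $q$ would respond to displacements of the latent drivers.

**Proposition 3.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) The family $q=\pi\prod_i\theta_i$ at time $t$ has a reduction at $U(t)$. Near its base point, this reduction is determined up to isometry by the observed path on any neighbourhood of $t$.*

*(b) The reduction is the product $Q_0\times\dots\times Q_d$ of reductions of $\pi,\theta_1,\dots,\theta_d$, so that*

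$$q(x;s)=\pi(x;s_0)\prod_{i=1}^d\theta_i(x;s_i),\qquad q(\cdot;0)=q_t .$$

*(c) Every factor commutes with the projections $P_0,\dots,P_d$ onto these blocks.*

The observer thus knows $q(x;s)$, the metric and all factors, but not yet which factors are the $P_j$. Put $P_*=P_1+\dots+P_d$.

**Theorem 1** (Recoverability of the data distribution). *Under Assumptions 1–4, almost surely, $P_*$ is the largest conservative factor. Exactly one continuous $\omega>0$ satisfies*

$$\int\omega(x)\,q(x;P_*s)\,dx=1\quad\text{for all }s\text{ near }0,$$

*and this function gives*

$$p_t=\omega\,q_t,\qquad \pi_t=1/\omega .$$

To find the graph, we divide $P_*$ among the variables. A *candidate* consists of a DAG $\mathcal G'$, mutually orthogonal factors $P'_1,\dots,P'_d$, and continuous functions $\vartheta_1,\dots,\vartheta_d>0$ on $\mathcal X$. We require that, for all $s$ near $0$,

$$\vartheta_i(x;s):=\vartheta_i(x)\,\frac{q(x;P'_is)}{q(x;0)}\quad\text{is a conditional density of }x_i\text{ given }x_{\mathrm{Pa}_{\mathcal G'}(i)}.\tag{4}$$

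The *rank* of a candidate is $\sum_i\operatorname{rank}P_i'$. By Proposition 3, the set of candidates is determined by the observed path.

**Theorem 2** (Identifiability of the causal graph). *Under Assumptions 1–4, almost surely, the true model is a candidate of maximal rank. Every candidate of maximal rank satisfies*

$$P_i'=P_i,\qquad \vartheta_i=\theta_i(\cdot;t,U_i(t)),\qquad \mathcal G'\supseteq\mathcal G .$$

*Hence $\mathcal G$, with all its orientations, is the unique sparsest graph among these candidates.*

### 3.3 Algorithm

For finite $\mathcal X$, Theorem 2 reduces to finitely many polynomial conditions. Fix an order $K$. The procedure below uses finitely many words. Let $\gamma>0$ be the smallest of their exponents in Lemma 6, and put $\varepsilon_N=N^{-\gamma/2}$.

---

**Algorithm 1** DRIMI

**Input:** $N$ records, a time $t$, an order $K$

**Output:** a DAG $\hat{\mathcal G}$ and a distribution $\hat p_t$

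1. Estimate the word map at $U(t)$ by iterated realized covariations.
2. Estimate the Taylor coefficients of the reduction up to order $K$.
3. Find all approximate candidates.
4. Return one of maximal rank and, subject to that, with the fewest edges.

---

**Step 1: Estimating the words.** Take logarithms of local complete-case frequencies, and repeatedly form local covariations as in Lemma 6.

**Step 2: Reconstructing the reduction.** Among words of depth at most $K$, choose a largest set $w_1,\dots,w_r$ whose estimated Gram matrix $(\hat\Phi_{[w_a,w_b]})$ has determinant above $\varepsilon_N$. Break ties in a fixed order. Insert the estimated words into the formulas of Lemma 1 to obtain the Taylor coefficients of $g_s$ and $\log q(x;s)$.

**Step 3: Finding candidates.** Consider all DAGs $\mathcal G'$, all mutually orthogonal projections $P_i'$, and all $\vartheta_i\in[1/\log N,1]^{\mathcal X}$. Condition (4) consists of the equations $\sum_{x_i}\vartheta_i(x;s)=1$, together with $\vartheta_i(x;s)=\vartheta_i(x';s)$ whenever $x,x'$ agree at $i$ and its parents. Keep the choices for which equations (1), (2) and (4) hold to within $\varepsilon_N$ in every Taylor coefficient of order at most $K$.

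**Step 4: Selecting the model.** Maximize the rank, then minimize the number of edges. Return the resulting graph and $\hat p_t=\prod_i\vartheta_i$.

**Theorem 3** (Consistency of DRIMI). *Let $\mathcal X$ be finite and let Assumptions 1–4 hold. Almost surely there is $K_0<\infty$ such that, for each $K\ge K_0$, some $c>0$ satisfies*

$$\hat{\mathcal G}=\mathcal G\quad\text{and}\quad\max_x|\hat p_t(x)-p_t(x)|\le N^{-c}$$

*for all sufficiently large $N$. The numbers $K_0$ and $c$ may depend on the model and on $U(t)$.*

## 4 Examples

### 4.1 Binary networks

Let all variables be binary. Let the logit of each conditional probability be a smooth trend plus its own Brownian motion. Let $\pi_t(x)>0$ be any function that is smooth in $t$. Assumptions 1–3 hold directly, and Assumption 4 holds by Proposition 2. All three theorems apply, even if every variable masks itself and every other variable.

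### 4.2 Additive noise models with seasonal drift

The simulations in CANMI use additive noise models with sinusoidal drift. Add arbitrarily small independent Brownian noise to the phases, and consider

$$X_i=f_i(X_{\mathrm{Pa}(i)})+\sin(4\pi t+U_i(t))+\epsilon_i,\qquad\epsilon_i\sim\mathcal N(0,1),$$

$$\operatorname{logit}\Pr(R_l=0\mid\boldsymbol V=x,\ R_1=\dots=R_{l-1}=0)=a_l(x,t)+\sin(4\pi t+U_{0l}(t)).$$

Here the $f_i$ are continuous. The $a_l$ are continuous in $x$, smooth in $t$, and may depend on every coordinate.

The phases live on circles, so Assumption 2 holds. On any open set of phases the conditional mean covers an interval, so uniqueness of Laplace transforms gives Assumption 3. Proposition 2 gives Assumption 4. Thus $p_t$ and $\mathcal G$ are identified, and the observer need not know any of these functional forms.

## 5 Conclusion

When causal mechanisms fluctuate independently of one another and of the missingness, graphical restrictions on the missingness become unnecessary. The observed path determines its independently driven components. Those that conserve probability make up the data distribution, and they can be assigned to the variables in only one way. This identifies the complete-data law and the whole DAG under self-masking and colluders.

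## References

Anonymous (n.d.). CANMI: Causal discovery under nonstationary missingness mechanisms. Manuscript.

Bochnak, Coste and Roy (1998). *Real Algebraic Geometry*. Springer.

Borel (1897). Sur les zéros des fonctions entières. *Acta Math.*

Crisan, Kouritzin and Xiong (2009). Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.*

D'Haultfœuille (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics.*

Díaz (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

A. Guo and Nabi (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

S. Guo, Tóth, Schölkopf and Huszár (2023). Causal de Finetti. *NeurIPS.*

Hermann and Krener (1977). Nonlinear controllability and observability. *IEEE Trans. Automat. Control.*

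Huang et al. (2020). Causal discovery from heterogeneous/nonstationary data. *JMLR.*

Levin (2006). Using state space differential geometry for nonlinear blind source separation. arXiv:cs/0612096.

Miao and Tchetgen Tchetgen (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika.*

Mohan, Pearl and Tian (2013). Graphical models for inference with missing data. *NeurIPS.*

Molenberghs, Beunckens, Sotto and Kenward (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *JRSS B.*

Nabi, Bhattacharya and Shpitser (2020). Full law identification in graphical models of missing data: completeness results. *ICML.*

Nanavati, Vreeken and Kaltenpoth (2026). Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.

Perry, von Kügelgen and Schölkopf (2022). Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS.*

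Qiao et al. (2024). Identification of causal structure in the presence of missing data with additive noise model. *AAAI.*

Rahmani and Frossard (2026). Causal heteroscedastic structure learning from incomplete temporal data. arXiv:2611.10668.

Schell and Oberhauser (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.*

Singer and Coifman (2008). Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*

Tu et al. (2019). Causal discovery in the presence of missing data. *AISTATS.*

# Appendix

## A Terminology and Standard Facts

An *exponential polynomial* is a finite sum of terms $c\tau^ke^{\lambda\tau}$ with $c,\lambda\in\mathbb C$. We use the following classical results.

- **Analytic rank.** A nonzero analytic function on a connected manifold vanishes on a null set. Applied to Gram determinants, this shows that the span of any collection of analytic vector fields has maximal dimension on an open set of full measure.
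- **Bounded exponential polynomials.** An exponential polynomial bounded on $\mathbb R$ is a trigonometric polynomial. It is therefore almost periodic, and constant if it is monotone.
- **Borel's theorem** (Borel, 1897). If $f_1,\dots,f_n$ are entire and no difference $f_a-f_b$ with $a\ne b$ is constant, then $e^{f_1},\dots,e^{f_n}$ are linearly independent.
- **Łojasiewicz's inequality** (Bochnak et al., 1998, §2.6). If $f$ is continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $Z$, then $\operatorname{dist}(z,Z)\le C|f(z)|^\kappa$ for some $C,\kappa>0$.

## B Related Work

MVPC (Tu et al., 2019) and CANMI correct conditional independence tests by weighting, and Guo and Nabi (2026) develop weighting for more general missingness graphs. These methods depend on the absence of certain edges. Qiao et al. (2024) allow a weak form of self-masking in additive noise models. Rahmani and Frossard (2026) learn graphs from incomplete time series, but treat MNAR only empirically.

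Self-masking can also be handled with a shadow variable, which is associated with the data but has no direct effect on missingness (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016; see Díaz, 2026, for longitudinal data). The equation for $\omega$ in Theorem 1 and the completeness condition in Assumption 3 come from that literature. There the shadow variable is observed and known to be valid. Here time is not a valid one, because the missingness also changes. We construct a latent one, $P_*s$, from the observed path.

Independent or sparse changes orient edges in CD-NOD (Huang et al., 2020), Causal de Finetti (Guo et al., 2023) and Perry et al. (2022), all with complete data. Nanavati et al. (2026) use mechanism shifts to detect selection bias. Our results use independent changes to remove the bias.

Treating local covariance as a Riemannian metric, and independent sources as factors of that metric, is due to Levin (2006); see also Singer and Coifman (2008). These works, like Schell and Oberhauser (2023), assume an invertible observation map, which we do not. Quadratic variation serves as an extra observation in nonlinear filtering (Crisan et al., 2009). Lemma 1 adapts the observability construction of Hermann and Krener (1977).

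We know of no earlier result that identifies the data law and the DAG when the missingness graph is unrestricted and the missingness mechanism drifts.

## C Intuitive Descriptions of Assumptions

**Assumption 1.** In coordinates, $dU_j=b_j\,dt+\Sigma_j(U_j)\,dB_j$, where the $B_j$ are independent Brownian motions and $\Sigma_j\Sigma_j^\top$ is the inverse metric. The drift $b_j$ may depend on the history of all drivers, so the drivers themselves need not be independent or stationary. By Girsanov's theorem, $U(t)$ has a density.

**Assumption 2.** This is automatic for categorical variables and for drivers on compact manifolds. The bound need not be uniform in $x$.

**Assumption 3.** For finite $\mathcal X_i$ and fixed parent values, it says that the probability vectors of $X_i$ span $\mathbb R^{\mathcal X_i}$ as the driver varies. A scalar driver can suffice.

**Assumption 4.** This replaces faithfulness. It excludes the case in which an independently driven part of the missingness conserves probability exactly, as a causal mechanism does.

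## D Proofs

### D.1 Reductions

**Lemma 1.** *A family has a reduction at every regular point $u$. Near the base point, the reduction is determined up to isometry by $\xi=\Phi(u)$.*

*More precisely, its dimension $r$ is the rank of $(\xi_{[v,w]})_{v,w}$. Choose words $w_1,\dots,w_r$ with $\Gamma=(\xi_{[w_a,w_b]})$ nonsingular. Then each Taylor coefficient of $g_s$ and of $\log F(x;s)$, for $x$ a letter, is a universal smooth function of finitely many entries of $\xi$.*

*Proof.* The matrix $(\xi_{[v,w]})$ is the Gram matrix of the gradients at $u$, so its rank is that of $d\Phi$. The map $\sigma=(\Phi_{w_1},\dots,\Phi_{w_r})$ is a submersion near $u$. Restrict it to a neighbourhood on which it has connected fibres and an analytic section.

Since $r$ is the maximal rank, every $d\Phi_v$ lies in the span of the $d\Phi_{w_a}$. Hence $\Phi_v=\Psi_v\circ\sigma$ with $\Psi_v$ analytic. By continuity in $x$, the whole family $F$ descends to the image of $\sigma$. Give this image the inverse metric $g^{ab}=\Psi_{[w_a,w_b]}$. Then $\sigma$ is a Riemannian submersion, so it preserves inner products of gradients, and $\Psi$ is the word map of the descended family. The $\Psi_{w_a}$ are the coordinates, so $\Psi$ is an immersion.

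Now take any reduction, with word map $\Psi$. The functions $\Psi_{w_a}$ are coordinates near the base point. In these coordinates,

$$g^{ab}=\Psi_{[w_a,w_b]},\qquad \partial_b\Psi_v=\sum_a g_{ba}\Psi_{[w_a,v]}.$$

Iterating expresses every derivative of $\Psi_v$ at the base point as a universal rational function of $\xi$, with a power of $\det\Gamma$ as denominator. By analyticity, any two reductions agree on a common coordinate ball for all words. By continuity, their families agree there for all $x$.

Finally, pass to normal coordinates using the orthonormal frame given by the columns of $\Gamma^{1/2}$. The Taylor coefficients of the exponential map are polynomials in the derivatives of the Christoffel symbols. This gives the last claim. $\square$

**Lemma 2.** *In any reduction:*

*(a) A factor $P$, viewed as a constant matrix field, is parallel. It satisfies $\operatorname{Hess}\Psi_w(PY,Z)=\operatorname{Hess}\Psi_w(Y,PZ)$ for every word $w$.*

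*(b) Products of commuting factors and sums of mutually orthogonal factors are factors.*

*(c) If $P\neq0$ is a factor, there are arbitrarily small $e$ in its range with $F(\cdot;e)\ne F(\cdot;0)$.*

*Proof.* (a) By (1), the splitting $s=Ps+P^\perp s$ is a Riemannian product, so $P$ is parallel. By (2) and induction on depth, each $\Psi_w$ is a function of $Ps$ plus a function of $P^\perp s$. Its Hessian is therefore block diagonal.

(b) For commuting $P,P'$, apply (1) and (2) first with $P$ and then with $P'$. This splits the metric and $\log F(x;s)-\log F(x;0)$ into four terms, one for each joint eigenspace. Grouping three of them shows that $PP'$ is a factor. Complements of factors are factors, and $\sum_iP'_i=I-\prod_i(I-P'_i)$ for mutually orthogonal $P'_i$.

(c) Otherwise (2) shows that $F$, and hence every word, depends only on $P^\perp s$ near $0$. Then $\Psi$ is not an immersion. $\square$

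### D.2 Separating the drivers

Call a family *free* if, for every finite-dimensional subspace $W\subset\mathbb R^{\mathcal W}$,

$$d\Phi(T_uM)\cap W=\{0\}\quad\text{for almost every }u .$$

This property will prevent other drivers from cancelling the effect of a causal mechanism.

**Lemma 3.** *A family $F$ is free in either of these cases:*

*(i) some $\mathcal X_i$ is finite and $\sum_{x_i}F(x;u)\equiv1$;*

*(ii) $M$ is complete and $\log F(x;\cdot)$ is bounded for each $x$.*

*Proof.* Define linear maps on $\mathbb R^{\mathcal W}$ by $(L_v\xi)_w=\xi_{[v,w]}$. A *test* $\lambda$ is a finite linear combination of coordinates, and $L_\lambda$ denotes the same combination of the $L_v$. By definition of the word map,

$$d\Phi\big(\nabla(\lambda\Phi)\big)=L_\lambda\Phi.\tag{5}$$

*Step 1: a maximal subspace.* For finite-dimensional $W$, put

$$D_W(u)=\{Z\in T_uM:d\Phi(Z)\in W\}.$$

The space $W$ is the common kernel of the tests that vanish on it. So $D_W(u)$ is the orthogonal complement of the gradients $\nabla(\lambda\Phi)(u)$ of those tests. Its dimension therefore takes its minimum $k(W)$ on an open set $O_W$ of full measure, where $D_W$ is a smooth subbundle.

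Choose $W$ to maximize $k(W)$ and, subject to that, to have the least dimension. This has two consequences.

- For every finite-dimensional $W'\supseteq W$, we have $D_{W'}=D_W$ almost everywhere.
- The spaces $d\Phi(D_W(u))$, for $u\in O_W$, span $W$. Indeed, their span has the same value of $k$.

By the first consequence, it suffices to prove $W=0$.

*Step 2: $W$ is invariant under every $L_v$.* Let $Z$ be a smooth local section of $D_W$ over $O_W$, and let $Y=\nabla\Phi_v$. By (5), their Lie bracket satisfies

$$d\Phi([Y,Z])=Y\big(d\Phi(Z)\big)-L_v\,d\Phi(Z).$$

The first term on the right lies in $W$, because it is a derivative of a $W$-valued function. Thus $[Y,Z]$ lies in $D_{W+L_vW}$. It therefore lies in $D_W$ almost everywhere, and everywhere by continuity. Hence $L_v\,d\Phi(Z)\in W$. The vectors $d\Phi(Z)$ span $W$, so $L_vW\subseteq W$.

*Step 3: a curve along which all words are exponential polynomials.* Suppose $W\ne0$. If every letter coordinate vanished on $W$, then $\xi_{[v,w]}=(L_v\xi)_w$ and Step 2 would make every coordinate vanish, by induction on depth. So there are a letter $x$ and a point $u\in O_W$ such that $\nabla\Phi_x(u)$ has a nonzero projection $Z$ onto $D_W(u)$.

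We can write $Z=\nabla H(u)$, where $H=\Phi_x-\lambda\Phi$ and $\lambda$ is a test vanishing on $W$. Put $L=L_x-L_\lambda$ and $\eta=L\Phi(u)=d\Phi(Z)\in W$.

Let $\zeta$ be the maximal integral curve of $\nabla H$ with $\zeta(0)=u$. By (5), the $n$th derivative of $\Phi\circ\zeta$ at $0$ is $L^{n-1}\eta$ for $n\ge1$. Since $LW\subseteq W$, analyticity gives

$$\Phi(\zeta(\tau))=\Phi(u)+\int_0^\tau\exp(\tau'L|_W)\,\eta\,d\tau' .$$

Every coordinate of $\Phi\circ\zeta$ is thus an exponential polynomial. Moreover $\lambda\Phi\circ\zeta$ is constant, so

$$(\Phi_x\circ\zeta)'=(H\circ\zeta)'=|\zeta'|^2\ge0,\tag{6}$$

with strict inequality at $0$.

*Step 4: a contradiction.* In case (i), we have $\sum_{z\in\mathcal X_i}\exp\Phi_{(z,x_{-i})}(\zeta(\tau))=1$. The exponents are entire, so this identity extends to all complex $\tau$. Collect the exponents that differ by constants. The group containing the nonconstant exponent $\Phi_x\circ\zeta$ has a positive coefficient, which contradicts Borel's theorem.

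In case (ii), equation (6) shows that $|\zeta'|^2$ is an exponential polynomial. The speed is therefore bounded on bounded intervals, and completeness implies that $\zeta$ is defined on all of $\mathbb R$. Then $\Phi_x\circ\zeta$ is a bounded, monotone, nonconstant exponential polynomial, which is impossible. $\square$

**Lemma 4.** *Let $F_j$ be a family on $M_j$ for $j=0,\dots,n$, and suppose $F_1,\dots,F_n$ are free. Let $u$ be a regular point of $F=\prod_jF_j$ on the Riemannian product. Then each $u_j$ is regular for $F_j$, and the product of the reductions of the $F_j$ is a reduction of $F$. Every factor of this reduction commutes with the block projections $P_0,\dots,P_n$.*

*Proof.* Gradients on different blocks are orthogonal. By induction on depth, the word maps satisfy $\Phi(u)=\sum_j\Phi^j(u_j)$.

Let $T_j$ be the image of $d\Phi^j$, and let $r_j$ be its maximal dimension. By freeness and Fubini's theorem, $T_k\cap\sum_{j\ne k}T_j=0$ almost everywhere for each $k\ge1$. The sum of the $T_j$ is then direct, so the maximal rank of $d\Phi$ is $\sum_jr_j$.

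At a regular point, each $T_j$ must therefore have dimension $r_j$, and their sum must be direct. So the word map $\Psi=\sum_j\Psi^j$ of the product of the reductions is an immersion near the base point. This proves the first two claims. Normal coordinates on a product are the product of normal coordinates, so the $P_j$ are factors.

Now let $P$ be any factor. Fix $k\ge1$, $i\ne k$ and $e$ in the range of $P_i$, and put $Z=P_kPe$. We work at points $s$ in the range of $P_k$, and differentiate in a direction $Y$ in that range.

The constant field $e$ is parallel in such directions, because $i\ne k$. By Lemma 2(a), so is $Z$. The same lemma gives

$$Y\big(d\Psi^k(Z)\big)=\operatorname{Hess}\Psi(Y,P_kPP_ie)=\operatorname{Hess}\Psi(P_iPY,e)=\operatorname{Hess}\Psi^i\big|_{s_i=0}(P_iPY,e).$$

The right side lies in a finite-dimensional space that does not depend on $s$. Integrating, $d\Psi^k(Z)$ lies in one fixed finite-dimensional space for all $s_k$ near $0$.

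The preimage of this neighbourhood is an open subset of $M_k$. Freeness therefore forces $d\Psi^k(Z)=0$ at some point of the neighbourhood. Since $\Psi^k$ is an immersion, $Z=0$.

Thus $P_kPP_i=0$ whenever $k\ge1$ and $i\ne k$. Transposition gives the case $k=0$. Hence $P$ is block diagonal. $\square$

### D.3 Propositions 1–3

*Proof of Proposition 1.* When records are complete or empty, the observed distribution is determined by the product of the data law and the missingness. This product is the same for both members of each pair. $\square$

*Proof of Proposition 2.* Let $P\ne0$ be a conservative factor. If $\pi$ is ordered, Lemma 2(c) gives two distinct continuous functions $\pi(\cdot;e)$ and $\pi(\cdot;0)$ that are pointwise comparable. By (3), both integrate to $1$ against $\omega>0$. This is impossible.

In the product case, Lemmas 3 and 4 show that $P$ commutes with the block projections $P_l$. Some $PP_l$ is then a nonzero conservative factor. Along its range only $\pi_l$ changes, so the same contradiction follows. $\square$

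*Proof of Proposition 3.* Let $\Phi(\tau,\cdot)$ be the word map of $q$ at time $\tau$, and put $Y_w(\tau)=\Phi_w(\tau,U(\tau))$. Each $\Phi_w$ is smooth in $(\tau,u)$, so Itô's formula gives

$$Y_x(\tau)=\log q_\tau(x),\qquad Y_{[v,w]}(\tau)=\frac{d}{d\tau}\langle Y_v,Y_w\rangle_\tau.\tag{7}$$

These covariations are almost sure limits of sums over dyadic partitions; see (9) below. There are countably many words, so almost surely the observed path near $t$ determines $\Phi(t,U(t))$.

Since $U(t)$ has a density, it is almost surely regular. Lemma 1 now gives (a). By Assumption 2 and Lemma 3, each $\theta_i$ is free. Lemma 4 gives (b) and (c). $\square$

### D.4 Theorems 1 and 2

We work on the event of Proposition 3.

**Lemma 5.** *Let $A$ be a set of vertices that contains the parents of its members. If a measurable $h\ge0$ satisfies*

$$\int h(x_A)\prod_{i\in A}\theta_i(x;s_i)\,dx_A=1\quad\text{for all }s\text{ near }0,$$

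*then $h=1$ almost everywhere.*

*Proof.* Number $A$ as $1,\dots,n$ in a topological order, and restrict $s$ to a product of small balls. Put

$$H_m(x_{\le m};s_{>m})=\int h\prod_{i=m+1}^n\theta_i(x;s_i)\,dx_{m+1}\cdots dx_n .$$

Then $H_0=1$ and $H_n=h$. Suppose $H_{m-1}=1$ almost everywhere. By Tonelli's theorem, for almost every $(x_{<m},s_{>m})$, we have $\int H_m\theta_m\,dx_m=1$ for almost every $s_m$. Submersions pull null sets back to null sets, so Assumption 3 applies. It gives $H_m=1$ almost everywhere, which completes the induction. $\square$

*Proof of Theorem 1.* We have $q(x;P_*s)=\pi_t(x)\prod_i\theta_i(x;s_i)$. So $P_*$ is conservative with weight $1/\pi_t$. If $\omega$ is another weight, Lemma 5 applied to $h=\omega\pi_t$ gives $\omega\pi_t=1$ almost everywhere, and everywhere by continuity.

Now let $P$ be any conservative factor, with weight $\omega$. By Proposition 3(c) and Lemma 2(b), $S=PP_0$ is a factor. Restricting (1) and (2) to the range of $P_0$ shows that $S$ is also a factor of the reduction of $\pi$. Since $S\le P$,

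$$1=\int\omega(x)\,q(x;Ss)\,dx=\int\big(\omega(x)p_t(x)\big)\,\pi(x;Ss)\,dx .$$

Thus $S$ is conservative for $\pi$. Assumption 4 gives $S=0$, so $P\le P_*$. $\square$

*Proof of Theorem 2.* The true model is a candidate, and its rank is that of $P_*$. For any candidate, $P'=\sum_iP'_i$ is a factor. Repeated use of (2) gives

$$\prod_i\vartheta_i(x;s)=\omega(x)\,q(x;P's),\qquad \omega(x)=\frac{\prod_i\vartheta_i(x)}{q(x;0)} .$$

The left side is a probability density, so $P'$ is conservative. By Theorem 1, $P'\le P_*$. The true model therefore has maximal rank.

Suppose the candidate also has maximal rank. Then $P'=P_*$, and Theorem 1 gives $\omega=1/\pi_t$. We obtain two factorizations of one density:

$$p(x;s):=\prod_i\theta_i(x;s_i)=\prod_i\vartheta_i(x;s).\tag{8}$$

We claim that $P'_jP_k=0$ for distinct $j,k\in\{1,\dots,d\}$. Otherwise this product is a nonzero factor. Lemma 2(c) then gives a small $e$ in its range for which

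$$\frac{q(x;e)}{q(x;0)}=\frac{\theta_k(x;e)}{\theta_k(x;0)}=\frac{\vartheta_j(x;e)}{\vartheta_j(x;0)}$$

is not identically $1$. This ratio depends on $x_k$, because both $\theta_k(\cdot;e)$ and $\theta_k(\cdot;0)$ integrate to $1$ in $x_k$. Hence $k$ is a parent of $j$ in $\mathcal G'$, and so $k$ is not a descendant of $j$ there.

In the second factorization in (8), replacing $s$ by $s+e$ changes only $\vartheta_j$. It therefore leaves the marginal of $X_k$ unchanged.

Now compute that marginal from the first factorization. Let $A$ be the set of proper ancestors of $k$ in $\mathcal G$, and take any small $s$ with $s_k=0$. For a Borel set $B\subseteq\mathcal X_k$, the function

$$h(x_A)=1+\int_B\big(\theta_k(x;e)-\theta_k(x;0)\big)\,dx_k\ \ge 0$$

then integrates to $1$ against $\prod_{i\in A}\theta_i(x;s_i)$. By Lemma 5, $h=1$ almost everywhere; this is immediate if $A$ is empty. Let $B$ run through a countable generating algebra and use continuity. We get $\theta_k(\cdot;e)=\theta_k(\cdot;0)$, a contradiction. This proves the claim.

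It follows that $P'_j=P'_jP_*=P'_jP_j\le P_j$. Both collections sum to $P_*$, so $P'_j=P_j$.

Now (4) reads $\vartheta_j(x;s)=h(x)\theta_j(x;s_j)$, with $h=\vartheta_j/\theta_j(\cdot;0)$. Integrate over $x_j$ with the other coordinates fixed. Assumption 3 and continuity give $h=1$.

Finally, suppose $l\ne j$ is not a parent of $j$ in $\mathcal G'$. Then $\theta_j(x;t,u)$ does not depend on $x_l$ for $u$ in an open set, and hence for all $u$ by analyticity. Since $\mathcal G$ has no idle edges, $l\notin\mathrm{Pa}(j)$. Thus $\mathcal G'\supseteq\mathcal G$. $\square$

### D.5 Theorem 3

**Lemma 6.** *Let $\mathcal X$ be finite. For each word $w$ of depth $m$, there is an estimator with*

$$\sup_{\tau\in[0,1]}|\hat Y_w(\tau)-Y_w(\tau)|=O(N^{-\gamma_m})\quad\text{almost surely},\qquad\gamma_m=16^{-m}/6 .$$

*Proof.* Every $Y_w$ is an Itô process whose coefficients are bounded along each path. It is therefore almost surely Hölder continuous of order $1/3$. All windows below are taken inside $[0,1]$.

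For a letter $x$, take the frequency of the complete record $x$ among the $\lceil\sqrt N\rceil$ records nearest to $\tau$. The bias is $O(N^{-1/6})$. By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, the sampling error is uniformly $O(N^{-1/4}\sqrt{\log N})$. Along the path, $q_\tau(x)$ is bounded away from $0$. Taking logarithms proves the case $m=0$.

For the induction step, let $C_\Delta(\tau)$ be the sum of products of increments of $Y_v$ and $Y_w$ up to time $\tau$, on a dyadic grid of mesh $\Delta$. After stopping to bound the coefficients, integration by parts and Doob's inequality give

$$\mathbb E\sup_\tau|C_\Delta(\tau)-\langle Y_v,Y_w\rangle_\tau|^2=O(\Delta).$$

Chebyshev's inequality and the Borel–Cantelli lemma then give, almost surely along dyadic $\Delta$,

$$\sup_\tau|C_\Delta(\tau)-\langle Y_v,Y_w\rangle_\tau|=O(\Delta^{1/3}).\tag{9}$$

Suppose $Y_v$ and $Y_w$ are estimated with error $O(N^{-\beta})$. Substituting the estimates changes $C_\Delta$ by $O(N^{-\beta}/\Delta)$. With $\Delta\asymp N^{-3\beta/4}$, the covariation is estimated with error $O(N^{-\beta/4})$.

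Take a difference quotient over a window of length $\delta=N^{-3\beta/16}$. By (7), it estimates $Y_{[v,w]}$ with error

$$O(N^{-\beta/4}/\delta+\delta^{1/3})=O(N^{-\beta/16}).\qquad\square$$

*Proof of Theorem 3.* Fix a realization on which Theorem 2 and Lemma 6 hold.

For each DAG $\mathcal G'$, let $(P'_i,\vartheta_i)_i$ range over the compact semialgebraic set of mutually orthogonal projections and vectors $\vartheta_i\in[0,1]^{\mathcal X}$. Each Taylor coefficient of the equations (1), (2) and (4) is a polynomial in these unknowns. By Hilbert's basis theorem, finitely many of these polynomials have the same zeros as all of them.

Choose $K_0$ so that the coefficients of order at most $K_0$ suffice for every $\mathcal G'$. Enlarge it so that the gradients of the words of depth at most $K_0$ span the tangent space of the reduction. Fix $K\ge K_0$. By analyticity, every exact solution of the equations of order at most $K$ with all $\vartheta_i>0$ is a candidate.

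The estimated words have error $O(N^{-\gamma})=o(\varepsilon_N)$. So for large $N$, Step 2 always selects the same set of words, and its true Gram matrix is nonsingular and of maximal size. By Lemma 1, the estimated Taylor coefficients then have error $O(N^{-\gamma})$. The true model therefore passes Step 3 for large $N$, and the output has rank at least that of $P_*$.

The output satisfies the true equations of order at most $K$ to within $O(\varepsilon_N)$. By Łojasiewicz's inequality, it lies within $O(\varepsilon_N^\kappa)$ of an exact solution with the same graph, for some $\kappa>0$. For large $N$ this solution has the same rank, because the rank of a projection is its trace. Its $\vartheta_i$ are positive, because $\varepsilon_N^\kappa=o(1/\log N)$.

This exact solution is thus a candidate of maximal rank. Theorem 2 gives $\hat{\mathcal G}\supseteq\mathcal G$ and $\max_x|\hat p_t(x)-p_t(x)|=O(\varepsilon_N^\kappa)$. The true model passes Step 3 with the same rank, so minimizing the number of edges gives $\hat{\mathcal G}=\mathcal G$. Any $0<c<\gamma\kappa/2$ completes the proof. $\square$

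## E Limitations

Our assumptions and those of CANMI are not nested. We remove its restrictions on the causes of missingness, but we require every causal mechanism to have its own random fluctuations. Proposition 1 shows that smooth drift alone cannot suffice. Confounders shared between mechanisms must be smooth in time, and we do not treat lagged effects between records.

Theorem 3 covers only categorical data. We give no bound on $K_0$, the exponent $c$ is small, and the search in Step 3 is expensive. The algorithm establishes that estimation is possible; optimal rates and a practical implementation remain open.
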